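\documentclass{article}

\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Iterative Data Smoothing as Averaging:\\ A Short Proof of the Reward Learning Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Iterative Data Smoothing (IDS) trains a reward model on preference data while moving the labels toward the model's own predictions. Its main guarantee, due to Zhu, Jordan and Jiao, says that in a continuous-time model of training, the predicted preference probability of a frequently compared pair comes close to the empirical frequency. We prove this guarantee by applying one elementary formula twice: the label is a weighted average of its initial value and past predictions, and the prediction is a weighted average of its initial value and past targets. The error bound follows with no Lyapunov function, case analysis or argument by contradiction. We obtain the stated bound on the absolute error, which the original argument establishes only for the squared error.
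\end{abstract}

\section{Introduction}

In Reinforcement Learning from Human Feedback (RLHF), a language model is tuned against a reward model that has been fitted to human comparisons. The reward model can overfit within a few epochs \citep{ouyang2022}, and a policy that pursues it too far can lose true reward \citep{gao2023}. \citet{zhu2024} attribute both effects to rarely compared responses. Their remedy, Iterative Data Smoothing (IDS), alternates between two updates:
\begin{itemize}
    \item \textbf{Model update:} Take a gradient step of size $\alpha$ on the cross-entropy loss with the current labels.
    \item \textbf{Label update:} Move each label a fraction $\beta$ of the way toward the current prediction.
\end{itemize}

Since the labels drift away from the data, it is not evident that this procedure still fits the pairs for which data are plentiful. The main theorem on IDS \citep[Theorem 3.3]{zhu2024} answers this question for a system of two differential equations that models one pair of responses.\footnote{All references to the numbering and the proofs of that paper are to its arXiv version of January 2024.} This paper gives a short, self-contained proof of that theorem.

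\subsection{Main Results}

Suppose that two responses are compared $n$ times and the first wins a fraction $\mu$ of the comparisons. Let $p(T)$ be its predicted winning probability after training for time $T$. For all positive $\alpha,\beta,n,T$, we show that
\begin{align*}
    |p(T)-\mu| \le |2\mu-1|\Big(1-e^{-\beta T}+\tfrac12 e^{-\mu(1-\mu)\alpha nT}\Big).
\end{align*}
This implies the error bound of \citet{zhu2024}. Theorem~\ref{thm:main} also contains their other two assertions, on the label and on the stationary point. The latter needs the hypothesis $\mu<1$, without which it is false.

The proof rests on the observation that \textbf{the prediction obeys an averaging equation, just as the label does}. Solving this equation expresses the error as $2\mu-1$ times a convex combination of two numbers in $[0,1]$. That one identity gives both the rate of convergence and the bias caused by smoothing. It also gives a rate that is uniform in $\mu$ and a bound for rarely compared pairs (Theorem~\ref{thm:scales}).

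\subsection{Related Work}

\paragraph{Reward Learning in RLHF.} Reward models are commonly fitted by maximum likelihood under the model of \citet{bradley1952}. \citet{zhu2023} analyze this estimator and a pessimistic variant. The closest work to ours is \citet{zhu2024}, whose Appendix H contains the only earlier argument for the theorem that we know of. Three ingredients used here already appear there: the simplified form of the reward equation, the exponential lower bound on the label, and the idea of bounding the slope of the sigmoid below by $\mu(1-\mu)$. Our contribution is to replace the Lyapunov analysis that connects them. Section~\ref{sec:compare} compares the two arguments.

\paragraph{Learning from Soft Labels.} Training on model predictions is the basis of knowledge distillation \citep{hinton2015}. In self-adaptive training, \citet{huang2020} update the targets by the same rule as IDS and describe them as an exponential moving average of predictions. \citet{huang2021} prove that, for linear least squares with a small enough step size, the gap between the predictions and the moving targets tends to zero. The theorem studied here concerns the logistic loss and the distance to the original data at a finite time.

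\paragraph{Stability of Differential Equations.} Our only tool is the classical variation-of-constants formula, which we derive in the form we need. Bounding a state by a decaying initial term plus the size of a disturbance is the standard pattern of input-to-state stability \citep{sontag1989}. Here the disturbance is the drift of the label.

\section{Formulation}

This section fixes the notation and recalls the equations to be analyzed.

\textbf{Notations.} We write $\sigma(x)=e^x/(1+e^x)$ for the sigmoid, so that $0<\sigma<1$ and $\sigma'=\sigma(1-\sigma)$. A dot denotes a time derivative. Throughout, $\alpha,\beta,n>0$ and $\mu\in[0,1]$.

\subsection{IDS in Continuous Time}

Take two arms $a,a'$ of a bandit that are compared $n$ times, with $a$ winning a fraction $\mu$ of the comparisons. The state at time $t$ consists of the estimated reward difference $d(t)$ between $a$ and $a'$, and a soft label $y(t)$. Define the \emph{prediction} $p$ and the \emph{target} $q$ by
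\begin{align*}
    p(t)=\sigma(d(t)),\qquad q(t)=\mu\, y(t)+(1-\mu)(1-y(t)).
\end{align*}
In this notation, the system of \citet[Section 3.2.2]{zhu2024} is
\begin{align}
\begin{split}
    \dot d &= \alpha n\big(q(1-p)-(1-q)p\big)=\alpha n\,(q-p),\\
    \dot y &= \beta\,(p-y),
\end{split}\label{eq:ode}
\end{align}
started from $d(0)=0$ and $y(0)=1$. The right-hand side is globally Lipschitz in $(d,y)$, so there is a unique solution for all $t\ge0$.

\section{Methods: Labels and Predictions as Weighted Averages}

We first state the guarantee and explain how averaging shortens its proof. We then record two further consequences of the same argument.

\subsection{The Guarantee for IDS}

\begin{theorem}[Sharpened form of Theorem 3.3 of \citet{zhu2024}]\label{thm:main}
If $\mu<1$, the only stationary point of Equation~\eqref{eq:ode} is $(d,y)=(0,\frac12)$. For every $\mu\in[0,1]$, $T\ge0$ and $\epsilon\ge\beta T$, the solution satisfies $y(T)\ge e^{-\epsilon}$ and
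\begin{align}
    |\sigma(d(T))-\mu|
    &\le |2\mu-1|\Big(1-e^{-\epsilon}+\tfrac12 e^{-\mu(1-\mu)\alpha nT}\Big)\label{eq:sum}\\
    &\le \max\Big(2(1-e^{-\epsilon}),\ e^{-\mu(1-\mu)\alpha nT}\Big).\label{eq:max}
\end{align}
\end{theorem}

Appendix~\ref{proof:main} contains the complete proof, whose idea is as follows. By the chain rule, the prediction moves toward the target at rate $\alpha n\,p(1-p)$. It is therefore an average of its initial value $\frac12$ and of past targets. All of these lie between $\mu$ and $1-\mu$, so the prediction does too, and the rate is always at least $\alpha n\,\mu(1-\mu)$. Hence the weight on the initial value decays exponentially. The remaining weight falls on targets within $1-e^{-\epsilon}$ of $\mu$.

\begin{remark}
Inequality~\eqref{eq:max} is the bound stated by \citet{zhu2024}. Their conditions $\epsilon\ll1\ll\alpha nT$ are not needed. Their uniqueness claim does not mention the restriction $\mu<1$, but the restriction is necessary: at $\mu=1$ we have $q=y$, and every point $(d,\sigma(d))$ is stationary.
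\end{remark}

\subsection{Benefit of Averaging}\label{sec:compare}

The original argument derives a differential inequality for $V=(p-\mu)^2$, and then splits according to whether $V$ ever falls below $2(1-e^{-\epsilon})$. If it does not, the argument shows that $V$ is monotone, separates $\mu\ge\frac12$ from $\mu<\frac12$, and excludes by contradiction that $p$ crosses $\mu$. This gives the slope bound, after which the inequality is integrated. If it does, a second argument by contradiction shows that $V$ cannot return above the threshold.

All of these steps are replaced by the identity~\eqref{eq:error} in Appendix~\ref{proof:main}, which holds for every $\mu$ and at every time.

The identity also proves more. The two cases of the original argument end with $V(T)\le e^{-\mu(1-\mu)\alpha nT}$ and $V(T)\le2(1-e^{-\epsilon})$. As written, they bound $|p(T)-\mu|$ only by the square root of the right-hand side of~\eqref{eq:max}. Since we never square the error, we obtain~\eqref{eq:max} itself.

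\subsection{Frequently and Rarely Compared Pairs}

The exponential rate in Theorem~\ref{thm:main} degenerates as $\mu$ approaches $0$ or $1$. That theorem also leaves out rarely compared pairs, for which \citet{zhu2024} argue informally that the reward stays near its initialization. The next result covers both situations. It is not used in the proof of Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:scales}
For every $\mu\in[0,1]$ and $T\ge0$, the solution of Equation~\eqref{eq:ode} satisfies
\begin{align*}
    |p(T)-\mu|\le \beta T+\frac{2}{4+\alpha nT}
    \qquad\text{and}\qquad
    \Big|p(T)-\frac12\Big|\le\frac{\alpha nT}{8}.
\end{align*}
\end{theorem}

We prove this in Appendix~\ref{proof:scales}. Thus, when $\beta T$ is small, a pair with large $\alpha nT$ is fitted accurately even if its comparisons are unanimous, while a pair with small $\alpha nT$ keeps a prediction near $\frac12$.

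\section{Conclusions}

The guarantee for IDS follows from writing the label and the prediction as weighted averages. Like the original theorem, our results concern the two-variable model~\eqref{eq:ode} and the empirical frequency $\mu$. We make no claim about the discrete algorithm with one label per sample, or about reward models in which many pairs share parameters. It would be interesting to know whether an equally short argument applies in those settings.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{proof:main}

\begin{proof}
A point is stationary exactly when $y=p=q$. Since $q-y=(1-\mu)(1-2y)$, for $\mu<1$ this means $y=p=\frac12$, that is, $(d,y)=(0,\frac12)$.

For the bounds we use variation of constants. Suppose that $\dot x=c\,(f-x)$ for continuous functions $c(t)\ge0$ and $f(t)$, and put $w_c(t)=\exp(-\int_0^t c)\in(0,1]$. Then $\frac{\mathrm d}{\mathrm dt}(x/w_c)=f\cdot\frac{\mathrm d}{\mathrm dt}(1/w_c)$, and $1/w_c$ is nondecreasing. Integrating and using the mean value theorem for integrals, we get
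\begin{align}
    x(t)=w_c(t)\,x(0)+(1-w_c(t))\,f(s)\qquad\text{for some } s\in[0,t].\label{eq:average}
\end{align}

Apply~\eqref{eq:average} first to $\dot y=\beta(p-y)$. Since $y(0)=1$ and $0<p<1$,
\begin{align}
    e^{-\beta t}\le y(t)\le1\qquad\text{for all } t\ge 0.\label{eq:label}
\end{align}
In particular, $y\ge e^{-\epsilon}$ on $[0,T]$.

Apply~\eqref{eq:average} next to $\dot p=\alpha n\,p(1-p)\,(q-p)$, with weight $w(t)=\exp\big(-\alpha n\int_0^t p(1-p)\big)$. Since $p(0)=\frac12$ and $\mu-q=(2\mu-1)(1-y)$, for every $t\ge0$ there is an $s\in[0,t]$ with
\begin{align}
    \mu-p(t)=(2\mu-1)\Big[\tfrac12 w(t)+(1-w(t))(1-y(s))\Big].\label{eq:error}
\end{align}
By~\eqref{eq:label} the bracket lies in $[0,1]$, so $p$ always lies between $\mu$ and $1-\mu$. Hence $p(1-p)\ge\mu(1-\mu)$, and $w(T)\le e^{-\mu(1-\mu)\alpha nT}$. Inserting this and $1-y(s)\le1-e^{-\epsilon}$ into~\eqref{eq:error} at $t=T$ gives~\eqref{eq:sum}. Finally, \eqref{eq:max} holds because $|2\mu-1|\le1$ and the mean of two numbers is at most their maximum.
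\end{proof}

\section{Proof of Theorem~\ref{thm:scales}}\label{proof:scales}

\begin{proof}
Let $w$ be as in Appendix~\ref{proof:main}. By~\eqref{eq:average} and~\eqref{eq:label}, for every $t\ge0$ there is an $s\in[0,t]$ with
\begin{align}
    p(t)=\tfrac12w(t)+(1-w(t))\,q(s),\qquad q(s)\in[0,1].\label{eq:prediction}
\end{align}
The function $x(1-x)$ is concave and nonnegative on $[0,1]$, so~\eqref{eq:prediction} gives $p(1-p)\ge w/4$. Therefore
\begin{align*}
    \frac{\mathrm d}{\mathrm dt}\frac1w=\frac{\alpha n\,p(1-p)}{w}\ge\frac{\alpha n}{4},
    \qquad\text{and so}\qquad
    w(T)\le\frac{4}{4+\alpha nT}.
\end{align*}
Inserting this and $1-y(s)\le1-e^{-\beta T}\le\beta T$ into~\eqref{eq:error} at $t=T$ proves the first inequality.

For the second, $p(1-p)\le\frac14$ gives $w(T)\ge e^{-\alpha nT/4}\ge1-\alpha nT/4$. By~\eqref{eq:prediction},
\[
    \big|p(T)-\tfrac12\big|=(1-w(T))\,\big|q(s)-\tfrac12\big|\le\frac{\alpha nT}{8}.\qedhere
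\]
\end{proof}

\end{document}
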